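# Exact Recovery of Undirected Networks with Hubs from Noisy Communicability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of the adjacency matrix $\mathbf A\in\mathbb R^{n\times n}$ of a network from $\mathbf C=\exp(\mathbf A)+\mathbf N$. Even for planar networks, the matrix logarithm can amplify the noise $\mathbf N$ by a factor exponential in the square root of the largest degree. We show that this loss is avoidable for undirected unweighted networks. If no entry of $\mathbf N$ exceeds $e^{-4\tau}/8$ in magnitude, then a reweighted $\ell_1$ method, given this noise bound, returns $\mathbf A$ exactly, in polynomial time, from any initial guess. Here $\tau$ is a local density of open wedges. It is at most $2$ for planar networks and at most $k$ for $k$-degenerate networks, however many nodes they have and however large their hubs are. Exponential dependence on $\tau$ is necessary.

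For undirected $k$-degenerate networks with real weights in $[-1,1]$, we show that $\ell_1$-regularization gives entrywise $\ell_1$-error $O_k(n\eta)$ when $\|\mathbf N\|_F\le\eta$. The factor $n$ is optimal for $k\ge3$ and small $\eta$. Neither result extends to directed networks: for infinitely many $n$, there are two distinct $3$-degenerate directed networks whose exponentials agree entrywise to within $\exp(-n^{1/3}/4)$.

## 1 Introduction

A network with nodes $v_1,\dots,v_n$, $n\ge2$, is described by a graph $\mathcal G$ and its adjacency matrix $\mathbf A=[a_{ij}]$. Graphs have no loops or multiple edges, and they are undirected and unweighted unless we say otherwise. The entry $(i,j)$ of $\exp(\mathbf A)$ counts the walks from $v_i$ to $v_j$, giving weight $1/\ell!$ to a walk of length $\ell$. It is called the *communicability* of the two nodes [8], and it mixes direct and indirect connections.

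De la Cruz Cabrera, Jin, and Reichel [7] pose the problem of separating the two, that is, of recovering $\mathbf A$ from

$$\mathbf C=\exp(\mathbf A)+\mathbf N. \tag{1}$$

They observe that $\log(\mathbf C)$ is unreliable and propose to minimize

$$\tfrac12\|\exp(\mathbf X)-\mathbf C\|_F^2+\mu\|\mathbf X\|_1. \tag{2}$$

We write $\|\mathbf X\|_1=\sum_{i,j}|x_{ij}|$, $\|\mathbf X\|_{\max}=\max_{i,j}|x_{ij}|$, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Tr}(\mathbf X^T\mathbf Y)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$.

It is proved in [7] that a Newton iteration with soft-thresholding has a fixed point with the correct zero pattern when $\mathbf N$ is small enough. This requires a nonsingularity condition, which is verified for directed acyclic graphs. The admissible noise is not quantified, and convergence to the fixed point is not shown. Two questions remain: how much noise does sparsity allow us to tolerate, and which method provably finds the network?

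The obstacle is the presence of *hubs*, nodes of very large degree. A graph is *$k$-degenerate* if its nodes can be ordered so that each has at most $k$ earlier neighbors. For weighted or directed networks, the term refers to the underlying undirected graph. Preferential attachment [1] with $k$ edges per new node, started from at most $k+1$ nodes, produces such graphs, and their largest degree $\Delta$ is typically a power of $n$.

A $k$-degenerate graph is $(k+1)$-colorable, so it contains an induced star with at least $\Delta/(k+1)$ leaves. By interlacing, the absolute condition number of the logarithm at $\exp(\mathbf A)$ (see [13]) satisfies

$$e^{-\lambda_{\min}(\mathbf A)}\ \ge\ \exp\sqrt{\Delta/(k+1)}. \tag{3}$$

Perturbation bounds for the logarithm therefore require extremely small noise for typical complex networks.

Our main result, Theorem 1, shows that hubs do not make the recovery problem ill-conditioned. Every undirected unweighted network can be recovered exactly in polynomial time under the known noise bound

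$$\|\mathbf N\|_{\max}\le\tfrac18e^{-4\tau(\mathcal G)}.$$

The *wedge density* $\tau(\mathcal G)$, defined in Section 2, is at most $k$ for $k$-degenerate graphs. It is also less than $c$ for the *$c$-closed* graphs of Fox et al. [11], in which two nonadjacent nodes have fewer than $c$ common neighbors. These graphs model triadic closure and may contain arbitrarily large cliques. The noise may be adversarial, and $\mathbf C$ need not be symmetric or positive definite. The proof compares the exponential with a cubic polynomial, which replaces the smallest eigenvalue by a count of triangles. We also treat signed and real weights, and show that directed networks behave differently.

Related inverse problems arise in network deconvolution [9], in the identification of sampled linear systems [17], and for covariance matrices with a sparse logarithm [2, 15]. Several of our tools are standard. The convex loss that we use is the von Neumann divergence, applied to covariance estimation by Zwiernik [19]. The penalty $x(1-x)$ goes back to Raghavachari [16]. Reweighted convex relaxations are studied in [5, 18], and Loh and Wainwright [14] control all stationary points of a nonconvex problem by restricted strong convexity. Section 4 follows the null space approach to compressed sensing [10, Chapter 4]. The new ingredients are Propositions 3 and 4, which give restricted convexity and a null space property for the matrix exponential without the factor (3). We know of no earlier recovery guarantee for (1) that avoids this factor for undirected networks with hubs.

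Section 2 introduces the wedge density and proves the basic inequality. Section 3 describes the method and its convergence, and Section 4 treats real weights. Section 5 gives examples that limit what any method can achieve, and Section 6 concludes. The appendix shows how thresholding the logarithm fails on a planar network.

## 2 Some properties of graphs and of the matrix exponential

### 2.1 The wedge density

An *open wedge* is an induced path on three nodes. Call a pair of node sets $(S,T)$ *admissible at the node $v$* if $S$ consists of neighbors of $v$, and $T$ consists of non-neighbors other than $v$. Either set may be empty. Let $e(S,T)$ be the number of edges between $S$ and $T$. Each such edge forms an open wedge with $v$.

The *wedge density* $\tau(\mathcal G)$ is the smallest $\tau\ge0$ such that

$$e(S,T)\le\tau\,(|S|+|T|)$$

for every node $v$ and every pair admissible at $v$. To treat arbitrary graphs at a given noise level, we also define, for $\theta\ge0$,

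$$\omega_\theta=\sum_{v}\ \max_{(S,T)\text{ admissible at }v}\big\{e(S,T)-\theta(|S|+|T|)\big\}. \tag{4}$$

Then $\omega_\theta\ge0$, and $\omega_\theta=0$ when $\theta\ge\tau(\mathcal G)$. The *core above level $\theta$* is the largest induced subgraph in which all degrees exceed $\theta$. It may be empty. Let $w_\theta$ be the number of open wedges in it.

**PROPOSITION 1.** *We have $\tau(\mathcal G)\le k$ if $\mathcal G$ is $k$-degenerate, $\tau(\mathcal G)\le2$ if it is planar, and $\tau(\mathcal G)\le c-1$ if it is $c$-closed. Every graph satisfies $\tau(\mathcal G)\le\Delta/2$ and $\omega_\theta\le2w_\theta$.*

*Proof.* The edges counted by $e(S,T)$ form a bipartite subgraph on $p=|S|+|T|$ nodes. It has at most $\Delta p/2$ edges, at most $kp$ edges in the $k$-degenerate case, and at most $2p$ edges in the planar case. In a $c$-closed graph, each node of $T$ has at most $c-1$ neighbors in $S$.

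Suppose that the maximum in (4) is positive at $v$, and choose a maximizer with $|S|+|T|$ smallest. Each of its nodes has more than $\theta$ neighbors on the opposite side, since otherwise that node could be deleted. In particular, $|S|>\theta$. Hence $S\cup T\cup\{v\}$ lies in the core above level $\theta$. The maximum is therefore at most the number of open wedges in this core with endpoint $v$. Each wedge has two endpoints. ■

### 2.2 Trace inequalities

For real symmetric matrices $\mathbf X$ and $\mathbf A$, define

$$D(\mathbf X,\mathbf A)=\operatorname{Tr}\exp(\mathbf X)-\operatorname{Tr}\exp(\mathbf A)-\langle\exp(\mathbf A),\mathbf X-\mathbf A\rangle .$$

We recall Klein's inequality [6]. Let $(\alpha_i,\mathbf u_i)$ and $(\xi_j,\mathbf z_j)$ be orthonormal eigensystems of $\mathbf A$ and $\mathbf X$. For a differentiable convex function $g:\mathbb R\to\mathbb R$,

$$\operatorname{Tr}\{g(\mathbf X)-g(\mathbf A)-g'(\mathbf A)(\mathbf X-\mathbf A)\}
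=\sum_{i,j}(\mathbf u_i^T\mathbf z_j)^2\{g(\xi_j)-g(\alpha_i)-g'(\alpha_i)(\xi_j-\alpha_i)\}\ge0. \tag{5}$$

In particular, $D\ge0$, and $\operatorname{Tr}\exp(\mathbf X)$ is convex on the symmetric matrices.

**PROPOSITION 2.** *Let $\mathbf A$ and $\mathbf X$ be real symmetric, and let $\mathbf E=\mathbf X-\mathbf A$. For every real $t$,*

$$e^{t}D(\mathbf X,\mathbf A)\ge\frac{1+t}{2}\|\mathbf E\|_F^2+\frac12\operatorname{Tr}\{(\mathbf A+\mathbf E/3)\mathbf E^2\}.$$

*Proof.* The function $g(x)=e^{x+t}-(1+t)x^2/2-x^3/6$ is convex, because $g''(x)=e^{x+t}-1-(x+t)\ge0$. Apply (5). On its left-hand side, the function $x^2$ contributes $\|\mathbf E\|_F^2$, and the function $x^3$ contributes $3\operatorname{Tr}(\mathbf A\mathbf E^2)+\operatorname{Tr}\mathbf E^3$. ■

Let $\mathcal X$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. This is a cube whose vertices are the adjacency matrices. The next inequality is the basis of the recovery theorem. It does not require $\mathbf X$ to be sparse.

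**PROPOSITION 3.** *Let $\mathbf A$ be the adjacency matrix of an undirected unweighted graph. For all $\mathbf X\in\mathcal X$, $\theta\ge0$, and real $t$,*

$$e^tD(\mathbf X,\mathbf A)\ge\frac{1+t}{2}\|\mathbf X-\mathbf A\|_F^2-\theta\|\mathbf X-\mathbf A\|_1-\omega_\theta. \tag{6}$$

*Proof.* Write $\mathbf E=\mathbf X-\mathbf A=\mathbf P-\mathbf Q$, where $\mathbf P$ and $\mathbf Q$ are the entrywise positive and negative parts of $\mathbf E$. Both are symmetric with zero diagonal and entries in $[0,1]$. The matrix $\mathbf P$ is supported on non-edges, and $\mathbf Q$ on edges.

The trace of a product of three symmetric matrices does not depend on their order. Expansion therefore gives

$$\begin{aligned}
\tfrac12\operatorname{Tr}\{(\mathbf A+\mathbf E/3)\mathbf E^2\}
={}&\tfrac12\operatorname{Tr}\{(\mathbf A-\mathbf Q)\mathbf P^2\}+\tfrac16\operatorname{Tr}\{(3\mathbf A-\mathbf Q)\mathbf Q^2\}\\
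&+\tfrac16\operatorname{Tr}\mathbf P^3+\tfrac12\operatorname{Tr}(\mathbf P\mathbf Q^2)-\operatorname{Tr}(\mathbf Q\mathbf A\mathbf P).
\end{aligned}$$

The first four terms are traces of products of entrywise nonnegative matrices, so they are nonnegative.

To bound the last term, fix $j$. Put each node $v_i$ in a random set $S_j$ with probability $q_{ij}$, and in a random set $T_j$ with probability $p_{ij}$, all independently. The pair $(S_j,T_j)$ is admissible at $v_j$, and

$$\mathbb E\,e(S_j,T_j)=\sum_{i,l}q_{ij}a_{il}p_{lj}=(\mathbf Q\mathbf A\mathbf P)_{jj},\qquad
\mathbb E(|S_j|+|T_j|)=\sum_i|e_{ij}|.$$

Summing over $j$ and using (4), we obtain $\operatorname{Tr}(\mathbf Q\mathbf A\mathbf P)\le\theta\|\mathbf E\|_1+\omega_\theta$. Proposition 2 now gives (6). ■

**COROLLARY 1.** *Let $\mathbf A$ be the adjacency matrix of an undirected unweighted graph $\mathcal G$. Let $\mathbf B$ be that of any other such graph on the same nodes. Then*

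$$\|\exp(\mathbf B)-\exp(\mathbf A)\|_{\max}\ge\tfrac12e^{-2\tau(\mathcal G)}.$$

*Proof.* The matrix $\mathbf E=\mathbf B-\mathbf A$ satisfies $\|\mathbf E\|_F^2=\|\mathbf E\|_1$. With $\theta=\tau(\mathcal G)$ and $t=2\theta$, inequality (6) yields

$$\tfrac12e^{-2\theta}\|\mathbf E\|_1\le D(\mathbf B,\mathbf A)+D(\mathbf A,\mathbf B)=\langle\exp(\mathbf B)-\exp(\mathbf A),\mathbf E\rangle.$$

The right-hand side is at most $\|\exp(\mathbf B)-\exp(\mathbf A)\|_{\max}\|\mathbf E\|_1$. ■

## 3 The reweighted method

### 3.1 Description of the method

We replace the least-squares term in (2) by the convex function

$$\Phi(\mathbf X)=\operatorname{Tr}\exp(\mathbf X)-\langle\mathbf C,\mathbf X\rangle .$$

By (1),

$$\Phi(\mathbf X)-\Phi(\mathbf A)=D(\mathbf X,\mathbf A)-\langle\mathbf N,\mathbf X-\mathbf A\rangle. \tag{7}$$

Given a noise bound $0<\varepsilon\le1/8$, set

$$\theta=\frac14\log\frac1{8\varepsilon},\qquad \mu=(8\theta+1)\varepsilon. \tag{8}$$

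Thus the regularization parameter depends only on the noise bound. For $\mathbf Y\in\mathcal X$, define the convex function

$$\Psi_{\mathbf Y}(\mathbf X)=\Phi(\mathbf X)+\mu\sum_{i,j}(1-2y_{ij})x_{ij}.$$

When $\mathbf Y=\mathbf 0$, the last term equals $\mu\|\mathbf X\|_1$ on $\mathcal X$. In general, it lowers the penalty on pairs that $\mathbf Y$ suggests are edges.

**Algorithm 3.1.1** The reweighted method

> **Input:** $\mathbf C$, a noise bound $\varepsilon\in(0,1/8]$, and any $\mathbf X_0\in\mathcal X$
>
> **Output:** an adjacency matrix $\widehat{\mathbf A}$
>
> Define $\theta,\mu$ by (8), and let $R=\lceil(8\theta+3)\log(2n)\rceil$.
>
> **for** $r=0,1,\dots,R-1$ **do**
>
> $\qquad$ Find $\mathbf X_{r+1}\in\mathcal X$ with $\Psi_{\mathbf X_r}(\mathbf X_{r+1})\le\min_{\mathcal X}\Psi_{\mathbf X_r}+\varepsilon/4$.
>
> **end for**
>
> Set $\widehat a_{ij}=1$ if $(\mathbf X_R)_{ij}>1/2$, and $\widehat a_{ij}=0$ otherwise.

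### 3.2 Convergence of the method

**THEOREM 1.** *Let $\mathbf A$ be the adjacency matrix of an undirected unweighted graph $\mathcal G$, and let (1) hold with $\|\mathbf N\|_{\max}\le\varepsilon$, where $0<\varepsilon\le1/8$. For every $\mathbf X_0\in\mathcal X$, Algorithm 3.1.1 has the following properties.*

*(i) If $\varepsilon\le e^{-4\tau(\mathcal G)}/8$, then $\widehat{\mathbf A}=\mathbf A$.*

*(ii) Without that assumption, at most $16w_\theta$ pairs of nodes are classified incorrectly, where $\theta$ is given by (8).*

*(iii) For rational input, the algorithm can be carried out in time polynomial in $n$ and the length of the input.*

*Proof.* Let $\mathbf X,\mathbf Y\in\mathcal X$, and put $\mathbf E=\mathbf X-\mathbf A$ and $\mathbf H=\mathbf Y-\mathbf A$. Apply (6) with $t=4\theta$, so that $e^{-t}=8\varepsilon$. Together with (7) and $|\langle\mathbf N,\mathbf E\rangle|\le\varepsilon\|\mathbf E\|_1$, this gives

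$$\Phi(\mathbf X)-\Phi(\mathbf A)\ge(16\theta+4)\varepsilon\|\mathbf E\|_F^2-\mu\|\mathbf E\|_1-8\varepsilon\omega_\theta.$$

Since $a_{ij}\in\{0,1\}$ and $x_{ij}\in[0,1]$, we have $(1-2a_{ij})e_{ij}=|e_{ij}|$. Therefore

$$\sum_{i,j}(1-2y_{ij})e_{ij}=\|\mathbf E\|_1-2\langle\mathbf H,\mathbf E\rangle\ge\|\mathbf E\|_1-\|\mathbf H\|_F^2-\|\mathbf E\|_F^2.$$

Multiply by $\mu$ and add the two inequalities. The terms with $\|\mathbf E\|_1$ cancel, leaving

$$\frac{\Psi_{\mathbf Y}(\mathbf X)-\Psi_{\mathbf Y}(\mathbf A)}{\varepsilon}\ge(8\theta+3)\|\mathbf X-\mathbf A\|_F^2-(8\theta+1)\|\mathbf Y-\mathbf A\|_F^2-8\omega_\theta. \tag{9}$$

Let $d_r=\|\mathbf X_r-\mathbf A\|_F^2$. Since $\mathbf A\in\mathcal X$, the left-hand side of (9) is at most $1/4$ for $\mathbf Y=\mathbf X_r$ and $\mathbf X=\mathbf X_{r+1}$. Hence

$$(8\theta+3)d_{r+1}\le(8\theta+1)d_r+8\omega_\theta+\tfrac14.$$

Using $d_0\le n^2$, we obtain by induction

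$$d_R\le\Big(1-\frac{2}{8\theta+3}\Big)^Rn^2+4\omega_\theta+\frac18\le4\omega_\theta+\frac38.$$

An incorrectly classified pair occupies two positions of the matrix and contributes at least $1/2$ to $d_R$. The number of such pairs is thus an integer not exceeding $8\omega_\theta+3/4$. In case (i), $\theta\ge\tau(\mathcal G)$, so $\omega_\theta=0$ and this number is zero. Statement (ii) follows from $\omega_\theta\le2w_\theta$.

For (iii), note that $\|\mathbf X\|\le n$ on $\mathcal X$. The function $\Psi_{\mathbf Y}$ and its gradient are therefore bounded on $\mathcal X$, uniformly in $\mathbf Y\in\mathcal X$, by a number with polynomially many digits. Both can be evaluated to absolute accuracy $2^{-p}$ with $O(n+p)$ terms of the Taylor series. Under these conditions, the ellipsoid method minimizes a convex function over a cube to accuracy $\varepsilon/8$ in polynomial time [12, Chapter 4]. By the gradient bound, rounding each iterate to a fixed polynomial number of digits costs at most another $\varepsilon/8$. Finally, $R=O(\log(1/\varepsilon)\log(2n))$. ■

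**REMARK 1.** All planar graphs are recovered with $\varepsilon=e^{-8}/8$, and all $k$-degenerate graphs with $\varepsilon=e^{-4k}/8$. Part (ii) covers networks with a dense core and a sparse periphery. Its bound depends only on the core, however many peripheral nodes are attached to it.

Algorithm 3.1.1 repeatedly linearizes the concave term of

$$F(\mathbf X)=\Phi(\mathbf X)+\mu\sum_{i,j}x_{ij}(1-x_{ij}).$$

A point $\mathbf X\in\mathcal X$ is *stationary* for $F$ if $\langle\nabla F(\mathbf X),\mathbf Z-\mathbf X\rangle\ge0$ for all $\mathbf Z\in\mathcal X$. Although $F$ need not be convex, a local method cannot be trapped.

**THEOREM 2.** *Under the assumptions of Theorem 1(i), $\mathbf A$ is the only stationary point of $F$ on $\mathcal X$. The projected gradient method with backtracking, applied to $F$ on $\mathcal X$, converges to $\mathbf A$ from every initial point.*

*Proof.* The functions $F$ and $\Psi_{\mathbf X}$ have the same gradient at $\mathbf X$. A stationary point $\mathbf X$ of $F$ therefore minimizes the convex function $\Psi_{\mathbf X}$ over $\mathcal X$. Taking $\mathbf Y=\mathbf X$ in (9) gives $0\ge2\|\mathbf X-\mathbf A\|_F^2$. A stationary point exists because $F$ attains its minimum on $\mathcal X$.

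The gradient of $F$ is Lipschitz continuous on bounded sets, so every limit point of the projected gradient iterates is stationary [3, Chapter 10]. The iterates lie in a compact set and have only one limit point. Hence they converge to it. ■

After $\mathbf C$ is symmetrized, each step of this method consists of a gradient step, one-sided soft-thresholding, and clipping at $1$, applied to the off-diagonal entries. It is close to the proximal gradient method in [7]. We claim no polynomial iteration bound for this simpler method.

**COROLLARY 2.** *Let $\mathcal G$ be undirected and unweighted, and let $0<\varepsilon\le e^{-4\tau(\mathcal G)}/8$. Suppose that the entries of $\mathbf N$ are centered Gaussian variables with standard deviation $\sigma\le\varepsilon/\sqrt{6\log n}$. Then Algorithm 3.1.1 returns $\mathbf A$ with probability at least $1-2/n$.*

*Proof.* The probability that $\|\mathbf N\|_{\max}>\varepsilon$ is at most $2n^2\exp(-\varepsilon^2/(2\sigma^2))\le2/n$. ■

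**REMARK 2.** For independent noise, the order $1/\sqrt{\log n}$ is optimal. Choose the edge set uniformly among the subsets of a fixed perfect matching, so that $\tau(\mathcal G)=0$. Recovery amounts to $n/2$ independent tests between two Gaussian means at a fixed distance. If $\sigma\sqrt{\log n}\to\infty$, each optimal test fails with probability $n^{-o(1)}$, and the probability of exact recovery tends to zero.

### 3.3 Signed networks

Interactions may be inhibiting as well as activating. Let $\mathcal K_k$ be the set of matrices with zero diagonal and entries in $[-1,1]$ that can be written as $\mathbf M+\mathbf M^T$, with $\sum_j|m_{ij}|\le k$ for every $i$. This set is convex and compact. It contains the adjacency matrix of every undirected $k$-degenerate network with weights $\pm1$: store each edge in the row of its later endpoint.

**THEOREM 3.** *Let $\mathbf A$ be the adjacency matrix of an undirected $k$-degenerate network with weights $\pm1$. Let $\|\mathbf N\|_{\max}\le\varepsilon=e^{-16k}/16$ and $\mu=(32k+1)\varepsilon$. Starting from any $\mathbf X_0\in\mathcal K_k$, let $\mathbf B_r$ be obtained by rounding the entries of $\mathbf X_r$ to nearest integers, and let $\mathbf X_{r+1}$ minimize $\Phi(\mathbf X)+\mu\|\mathbf X-\mathbf B_r\|_1$ over $\mathcal K_k$. Then*

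$$\|\mathbf X_{r+1}-\mathbf A\|_F\le\frac{32k+1}{32k+2}\|\mathbf X_r-\mathbf A\|_F.$$

*In particular, $\mathbf B_r=\mathbf A$ for $r>(32k+2)\log(4n)$.*

*Proof.* Put $\mathbf E=\mathbf X_{r+1}-\mathbf A$ and $\mathbf H=\mathbf X_r-\mathbf A$. Every $\mathbf S\in\mathcal K_k$ satisfies $|\mathbf x^T\mathbf S\mathbf x|\le2k\|\mathbf x\|_1\|\mathbf x\|_\infty$. Apply this to $\mathbf S=\mathbf A+\mathbf E/3$ and to the columns of $\mathbf E$, whose entries have magnitude at most $2$. We obtain $\frac12\operatorname{Tr}(\mathbf S\mathbf E^2)\ge-2k\|\mathbf E\|_1$. Proposition 2 with $t=16k$, and (7), give

$$\Phi(\mathbf X_{r+1})-\Phi(\mathbf A)\ge(128k+8)\varepsilon\|\mathbf E\|_F^2-\mu\|\mathbf E\|_1.$$

The set $W$ of positions where $\mathbf B_r$ and $\mathbf A$ differ has at most $4\|\mathbf H\|_F^2$ elements. Hence

$$\|\mathbf X_{r+1}-\mathbf B_r\|_1-\|\mathbf A-\mathbf B_r\|_1\ge\|\mathbf E\|_1-2\sum_{(i,j)\in W}|e_{ij}|\ge\|\mathbf E\|_1-4\|\mathbf H\|_F\|\mathbf E\|_F.$$

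The minimality of $\mathbf X_{r+1}$ now yields $(128k+8)\|\mathbf E\|_F^2\le(128k+4)\|\mathbf H\|_F\|\mathbf E\|_F$. The last assertion follows from $\|\mathbf X_0-\mathbf A\|_F\le2n$. ■

## 4 Networks with real weights

Real weights cannot be recovered exactly from noisy data. We show that $\ell_1$-regularization nevertheless reduces the factor (3) to one that is linear in $n$. This applies to the functional (2) itself, restricted to the set $\mathcal B$ of symmetric matrices with zero diagonal and entries in $[-1,1]$.

**PROPOSITION 4.** *Let $\mathbf A\in\mathcal B$ be the adjacency matrix of a $k$-degenerate network, $k\ge1$. For every real symmetric $\mathbf X$,*

$$\|\mathbf X-\mathbf A\|_1\le5(\|\mathbf X\|_1-\|\mathbf A\|_1)+4e^{25k}\sqrt n\,\|\exp(\mathbf A)(\mathbf X-\mathbf A)\|_F. \tag{10}$$

*Moreover, all real symmetric $\mathbf X$ and $\mathbf Y$ satisfy*

$$\|\exp(\mathbf Y)(\mathbf X-\mathbf Y)\|_F\le(1+\|\mathbf X\|+\|\mathbf Y\|)\,\|\exp(\mathbf X)-\exp(\mathbf Y)\|_F. \tag{11}$$

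*Proof.* We have $y\le e^{2y}$ for all real $y$, and $|a_{ij}|\le1$. Thus every vector $\mathbf x$ satisfies

$$25k\|\mathbf x\|_2^2=\mathbf x^T(\mathbf A+25k\mathbf I)\mathbf x-\mathbf x^T\mathbf A\mathbf x\le e^{50k}\|\exp(\mathbf A)\mathbf x\|_2^2+\|\mathbf x\|_1^2.$$

Let $\mathbf E=\mathbf X-\mathbf A$ have columns $\mathbf E_j$, and let $\Omega$ be the support of $\mathbf A$. Assign each edge to its later endpoint, so that each node receives at most $k$ edges. Symmetry, the Cauchy–Schwarz inequality, and the preceding bound give

$$\sum_{(i,j)\in\Omega}|e_{ij}|\le2\sqrt k\sum_j\|\mathbf E_j\|_2\le\frac25\Big(\|\mathbf E\|_1+e^{25k}\sqrt n\,\|\exp(\mathbf A)\mathbf E\|_F\Big).$$

Substitution in $\|\mathbf X\|_1-\|\mathbf A\|_1\ge\|\mathbf E\|_1-2\sum_\Omega|e_{ij}|$ proves (10).

For (11), let $\mathbf Y\mathbf u=y\mathbf u$ and $\mathbf X\mathbf z=x\mathbf z$. Then

$$\mathbf u^T\exp(\mathbf Y)(\mathbf X-\mathbf Y)\mathbf z=e^y(x-y)\,\mathbf u^T\mathbf z,\qquad
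\mathbf u^T(\exp(\mathbf X)-\exp(\mathbf Y))\mathbf z=e^y(e^{x-y}-1)\,\mathbf u^T\mathbf z.$$

Use the scalar inequality $|s|\le(1+|s|)|e^s-1|$ with $s=x-y$, and sum the squares over orthonormal eigenbases. ■

**THEOREM 4.** *Let $\mathbf A\in\mathcal B$ be the adjacency matrix of a $k$-degenerate network, $k\ge1$. Let (1) hold with $\|\mathbf N\|_F\le\eta$, where $\eta>0$. Put $\kappa=16\sqrt k\,e^{25k}n$ and $\rho=\sqrt{2kn}$. Then*

$$\|\mathbf X-\mathbf A\|_1\le3\kappa\eta$$

*in each of the following cases.*

*(i) $\mathbf X$ is a global minimizer of (2) over $\mathcal B$, with $\mu=5\eta/\kappa$.*

*(ii) $\mathbf X$ solves the convex problem*

$$\min\big\{\|\mathbf X\|_1:\ \mathbf X\in\mathcal B,\ \|\widetilde{\mathbf C}(\mathbf X-\log\widetilde{\mathbf C})\|_F\le(1+2\rho)\eta\big\},$$

*where $\widetilde{\mathbf C}$ is obtained by clipping the eigenvalues of $(\mathbf C+\mathbf C^T)/2$ to $[e^{-\rho},e^{\rho}]$.*

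*Proof.* Put $\mathbf E=\mathbf X-\mathbf A$. Every $\mathbf Z\in\mathcal B$ satisfies $\|\mathbf Z\|^2\le\|\mathbf Z\|_F^2\le\|\mathbf Z\|_1$. Since $\|\mathbf A\|_1\le2kn$, we have $\|\mathbf A\|\le\rho$.

(i) Let $d=\|\exp(\mathbf X)-\exp(\mathbf A)\|_F$. Comparison of the values of (2) at $\mathbf X$ and $\mathbf A$ gives

$$\|\mathbf X\|_1-\|\mathbf A\|_1\le\frac{\eta d-d^2/2}{\mu}\le\frac{\kappa\eta}{10}. \tag{12}$$

If $\kappa\eta\ge10kn$, then $\|\mathbf E\|_1\le4kn+\kappa\eta/10\le\kappa\eta$. Otherwise $\|\mathbf X\|_1\le3kn$, and so $1+\|\mathbf X\|+\|\mathbf A\|\le4\sqrt{kn}$. By (11), $\|\exp(\mathbf A)\mathbf E\|_F\le4\sqrt{kn}\,d$. Now (10) and the first inequality in (12) yield

$$\|\mathbf E\|_1\le\kappa\Big(2d-\frac{d^2}{2\eta}\Big)\le2\kappa\eta.$$

(ii) The matrix $\widetilde{\mathbf C}$ is the Frobenius projection of $\mathbf C$ onto the convex set of symmetric matrices with spectrum in $[e^{-\rho},e^\rho]$. This set contains $\exp(\mathbf A)$, so $\|\widetilde{\mathbf C}-\exp(\mathbf A)\|_F\le\eta$. By (11) with $\mathbf Y=\log\widetilde{\mathbf C}$, the matrix $\mathbf A$ is feasible. Hence $\|\mathbf X\|_1\le\|\mathbf A\|_1$, $\|\mathbf E\|\le2\rho$, and $\|\widetilde{\mathbf C}\mathbf E\|_F\le2(1+2\rho)\eta$. It follows that

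$$\|\exp(\mathbf A)\mathbf E\|_F\le\|\widetilde{\mathbf C}\mathbf E\|_F+\eta\|\mathbf E\|\le(2+6\rho)\eta\le12\sqrt{kn}\,\eta.$$

Inequality (10) completes the proof. ■

## 5 Examples and lower bounds

If two exponentials are at distance at most $2\varepsilon$, their midpoint is valid data for both networks at noise level $\varepsilon$. No method can then distinguish the networks. Examples 5.1–5.3 prove the three parts of the following theorem.

**THEOREM 5.**

*(i) For every integer $m\ge1$, there are two distinct $7m$-regular undirected graphs on the same nodes whose exponentials differ by at most $e^{-m/4}$ in every entry.*

*(ii) Let $m\ge16$ be an integer, $n=2m+4$, and $0<\eta\le4/\sqrt m$. Every recovery method has $\ell_1$-error at least $m\eta$ for some undirected $3$-degenerate network on $n$ nodes with weights in $[0,1]$ and some noise with $\|\mathbf N\|_F\le\eta$.*

*(iii) For infinitely many $n$, there are two distinct unweighted $3$-degenerate directed networks on the same $n$ nodes whose exponentials differ by at most $\exp(-n^{1/3}/4)$ in every entry.*

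The graphs in (i) have wedge density at most $7m/2$. Together with Theorem 1, this shows that the entrywise noise threshold for the class of all undirected unweighted graphs with $\tau(\mathcal G)\le\tau$ is $e^{-\Theta(\tau)}$ as $\tau\to\infty$. Likewise, it is $e^{-\Theta(k)}$ for $k$-degenerate graphs and $e^{-\Theta(c)}$ for $c$-closed graphs.

### 5.1 Undirected networks

**EXAMPLE 5.1.** Let $\mathbf A_1$ and $\mathbf A_5$ be the adjacency matrices of the circulant graphs on $\mathbb Z_{12}$ with connection sets $\{\pm1,\pm3,\pm4,6\}$ and $\{\pm5,\pm3,\pm4,6\}$. They have a common Fourier eigenbasis, indexed by $r\in\mathbb Z_{12}$.

If $r$ is divisible by $2$ or $3$, then $5r\equiv\pm r\pmod{12}$, and the two eigenvalues agree. For the remaining values $r=1,5,7,11$, the common connections $\{\pm3,\pm4,6\}$ contribute $-2$, and the other two contribute $\pm\sqrt3$. Thus the eigenvalues differ only where both are at most $\sqrt3-2<-1/4$.

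Let $\mathbf J_m$ be the $m\times m$ matrix of ones. Then $\mathbf A_1\otimes\mathbf J_m$ and $\mathbf A_5\otimes\mathbf J_m$ are adjacency matrices of distinct $7m$-regular graphs. They have a common orthonormal eigenbasis, and their eigenvalues differ only where both are less than $-m/4$. Their exponentials therefore differ by at most $e^{-m/4}$ in spectral norm.

**EXAMPLE 5.2.** Take two stars with centers $h_1,h_2$, leaf sets $U_1,U_2$ of size $m$, and unit weights. Join two further nodes $y_1,y_2$ to every node of both stars with weight $1/2$. This network is $3$-degenerate. Let $\mathbf A_0$ be its adjacency matrix. Writing $\mathbf 1$ for indicator vectors, set

$$\mathbf u=\mathbf 1_{h_1}-\mathbf 1_{h_2}-\frac{\mathbf 1_{U_1}-\mathbf 1_{U_2}}{\sqrt m},\qquad\mathbf y=\mathbf 1_{y_1}-\mathbf 1_{y_2}.$$

Then $\mathbf A_0\mathbf u=-\sqrt m\,\mathbf u$ and $\mathbf A_0\mathbf y=\mathbf 0$. With $s=\eta\sqrt m/4\in(0,1]$, define

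$$\mathbf A_\pm=\mathbf A_0\pm\frac s2(\mathbf u\mathbf y^T+\mathbf y\mathbf u^T).$$

These matrices have entries in $[0,1]$ and vanish wherever $\mathbf A_0$ does. They agree on the orthogonal complement of $\mathbf u$ and $\mathbf y$. In the orthonormal basis $\mathbf u/2,\ \mathbf y/\sqrt2$ of the remaining plane, they are represented by

$$\begin{bmatrix}-\sqrt m&\pm\sqrt2s\\ \pm\sqrt2s&0\end{bmatrix}.$$

Both blocks have the same eigenvalues, $\lambda_1\le-\sqrt m$ and $\lambda_2=2s^2/|\lambda_1|\in(0,1/2]$. Linear interpolation of the exponential at these points gives

$$\exp(\mathbf A_+)-\exp(\mathbf A_-)=\gamma(\mathbf A_+-\mathbf A_-),\qquad
0<\gamma=\frac{e^{\lambda_2}-e^{\lambda_1}}{\lambda_2-\lambda_1}\le\frac2{\sqrt m}.$$

Since $\|\mathbf A_+-\mathbf A_-\|_F=4s$, the exponentials are at Frobenius distance at most $2\eta$. On the other hand,

$$\|\mathbf A_+-\mathbf A_-\|_1=2s\|\mathbf u\|_1\|\mathbf y\|_1\ge8s\sqrt m=2m\eta.$$

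This proves (ii).

When $s=1$, the edge $h_1y_1$ has weight one in $\mathbf A_+$ and is absent from $\mathbf A_-$, while all nonzero weights are at least $3/8$. With real weights, therefore, even the edge set cannot be recovered at a noise level independent of $n$.

### 5.2 Directed networks

**EXAMPLE 5.3.** Let $L\ge2$ be an integer. Take nodes $a,b$, a set $U$ of $9L^3$ nodes, and a set $W$ of $3L^2$ nodes, and fix $w^*\in W$. Define a matrix $\mathbf S$ whose nonzero entries are as follows.

- Row $a$ has $+1$ at $8L^3$ nodes of $U$ and $-1$ at every node of $W$.
- Row $b$ has $+1$ at $9L^2$ nodes of $U$ and $-1$ at $3L$ nodes of $W$.
- Each row in $U$ has $+1$ at $b$ and at $w^*$.
- Each row in $W$ has $+1$ at $a$.

On vectors that are constant on each of $\{a\},\{b\},U,W$, the matrix $\mathbf S$ acts as

$$\mathbf M=\begin{bmatrix}0&0&8L^3&-3L^2\\0&0&9L^2&-3L\\0&1&0&1\\1&0&0&0\end{bmatrix}.$$

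Successive multiplication by $\mathbf M+L\mathbf I$ gives

$$(1,0,0,0)^T\mapsto(L,0,0,1)^T\mapsto(-2L^2,-3L,1,2L)^T\mapsto\mathbf 0.$$

Consequently, the four values of $\mathbf z(s)=\exp(s\mathbf S)\mathbf 1_a$ are

$$e^{-Ls}\big(1+Ls-L^2s^2,\ -\tfrac32Ls^2,\ \tfrac12s^2,\ s+Ls^2\big).$$

Hence $\|\mathbf z(s)\|_\infty\le L^2e^{-Ls}$ for $0\le s\le1$. Now let

$$\mathbf S_\pm=\begin{bmatrix}\mathbf S&\pm\mathbf 1_a\mathbf 1_a^T\\ \mathbf 0&\mathbf S^T\end{bmatrix}.$$

The exponentials of these matrices differ only in the upper right block, which equals $\pm\int_0^1\mathbf z(s)\mathbf z(1-s)^T\,ds$. Its entries have magnitude at most $L^4e^{-L}$.

We remove the signs by the standard double cover; see, e.g., [4]. The matrices $\mathbf S_+$ and $\mathbf S_-$ have the same entrywise absolute value $\mathbf T$. The matrices

$$\mathbf A_\pm=\frac12\begin{bmatrix}\mathbf T+\mathbf S_\pm&\mathbf T-\mathbf S_\pm\\ \mathbf T-\mathbf S_\pm&\mathbf T+\mathbf S_\pm\end{bmatrix}$$

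are distinct, with entries in $\{0,1\}$ and zero diagonal. Their exponentials are given by the same block formula, with $\mathbf T$ and $\mathbf S_\pm$ replaced by $\exp(\mathbf T)$ and $\exp(\mathbf S_\pm)$. Therefore

$$\|\exp(\mathbf A_+)-\exp(\mathbf A_-)\|_{\max}\le L^4e^{-L},\qquad n=4(9L^3+3L^2+2).$$

Since $36^{1/3}<4$, this bound is at most $\exp(-n^{1/3}/4)$ for all large $L$.

In either network, every edge meets one of the twelve copies of $a,b,w^*$, and every node has at most three neighbors among these twelve. Listing them first shows that both networks are $3$-degenerate. This completes the proof of Theorem 5. ■

### 5.3 Absolute and relative noise

Theorem 1 bounds the absolute size of the noise, although hubs make some entries of $\exp(\mathbf A)$ very large. The next example shows that this is unavoidable.

**EXAMPLE 5.4.** Take a star with an even number $m\ge4$ of leaves, and add a perfect matching on the leaves, with adjacency matrix $\mathbf M$. The graph is planar. Comparison with the star shows that every entry of its exponential is at least $(\cosh\sqrt m-1)/m$.

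The vectors that are constant on the leaves form an invariant subspace, on which the adjacency matrix acts independently of the matching. On the orthogonal complement it acts as $\mathbf M$. Replacing $\mathbf M$ by another perfect matching $\mathbf M'$ therefore changes only the leaf block of the exponential, by $\sinh(1)(\mathbf M'-\mathbf M)$. Noise of absolute size $\sinh(1)/2$ thus prevents exact recovery, however large the entries are.

## 6 Conclusion

For undirected unweighted networks, the wedge density guarantees a tolerance to entrywise noise that does not depend on the number of nodes or on the largest degree. A polynomial-time method attains this tolerance, which is optimal in the worst case up to the constant in the exponent. For networks of bounded degeneracy $k\ge3$, the worst-case effect of hubs depends on the type of network. They do not reduce the order of the tolerance when the network is undirected with weights $1$ or $\pm1$. They cause a polynomial loss when it is undirected with bounded real weights. They can cause a loss exponential in $n^{1/3}$ when it is directed. We have not optimized the constants or tested the methods numerically.

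## 7 Appendix

We show that exponentially small noise defeats every thresholding of the matrix logarithm. Let $\mathbf A$ be the adjacency matrix of the planar graph $K_{2,m}$, $m\ge3$, with hubs $h_1,h_2$ and remaining nodes $U$. Put $\lambda=\sqrt{2m}$. The unit vector

$$\mathbf u=\tfrac12(\mathbf 1_{h_1}+\mathbf 1_{h_2})-\lambda^{-1}\mathbf 1_U$$

satisfies $\mathbf A\mathbf u=-\lambda\mathbf u$. Let $\mathbf N=(e^4-1)e^{-\lambda}\mathbf u\mathbf u^T$. Then $\|\mathbf N\|_F<e^{4-\sqrt{2m}}$, the matrix $\mathbf C$ is positive definite, and

$$\log\mathbf C=\mathbf A+4\mathbf u\mathbf u^T.$$

The non-edge $h_1h_2$ receives the value $1$, while every edge receives the value $1-2/\lambda\in(0,1)$. No threshold gives the correct graph. By contrast, Algorithm 3.1.1 with $\varepsilon=e^{-8}/8$ recovers this graph for every $m$ and every noise matrix with $\|\mathbf N\|_{\max}\le\varepsilon$.

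## References

[1] A.-L. Barabási and R. Albert, *Emergence of scaling in random networks*, Science, 286 (1999), pp. 509–512.

[2] H. Battey, *Eigen structure of a new class of covariance and inverse covariance matrices*, Bernoulli, 23 (2017), pp. 3166–3177.

[3] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[4] Y. Bilu and N. Linial, *Lifts, discrepancy and nearly optimal spectral gap*, Combinatorica, 26 (2006), pp. 495–519.

[5] E. J. Candès, M. B. Wakin, and S. P. Boyd, *Enhancing sparsity by reweighted $\ell_1$ minimization*, J. Fourier Anal. Appl., 14 (2008), pp. 877–905.

[6] E. Carlen, *Trace inequalities and quantum entropy: An introductory course*, Contemp. Math., 529 (2010), pp. 73–140.

[7] O. De la Cruz Cabrera, J. Jin, and L. Reichel, *Sparse approximation of complex networks*, Appl. Numer. Math., 208 (2025).

[8] E. Estrada and N. Hatano, *Communicability in complex networks*, Phys. Rev. E, 77 (2008), Art. 036111.

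[9] S. Feizi, D. Marbach, M. Médard, and M. Kellis, *Network deconvolution as a general method to distinguish direct dependencies in networks*, Nat. Biotechnol., 31 (2013), pp. 726–733.

[10] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.

[11] J. Fox, T. Roughgarden, C. Seshadhri, F. Wei, and N. Wein, *Finding cliques in social networks: A new distribution-free model*, arXiv:1804.07431.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[13] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[14] P.-L. Loh and M. J. Wainwright, *Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima*, J. Mach. Learn. Res., 16 (2015), pp. 559–616.

[15] D. Pavlov, *Logarithmically sparse symmetric matrices*, arXiv:2301.10042.

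[16] M. Raghavachari, *On connections between zero-one integer programming and concave programming under linear constraints*, Oper. Res., 17 (1969), pp. 680–684.

[17] Z. Yue, J. Thunberg, L. Ljung, Y. Yuan, and J. Gonçalves, *System aliasing in dynamic network reconstruction: Issues on low sampling frequencies*, arXiv:1605.08590.

[18] T. Zhang, *Analysis of multi-stage convex relaxation for sparse regularization*, J. Mach. Learn. Res., 11 (2010), pp. 1081–1107.

[19] P. Zwiernik, *Entropic covariance models*, arXiv:2306.03590.
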